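\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\vol}{vol}

\begin{document}

\title{An Optimal Gaussian Comparison for Banach Space Valued Sums along Markov Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a sum $S=f_1(Y_1)+\cdots+f_n(Y_n)$, where $\{Y_i\}$ is a stationary Markov chain with absolute spectral gap $\delta$, and the $f_i$ are centered functions into the unit ball of a $k$-dimensional Banach space. Let $L$ be the expected norm of the Gaussian vector whose covariance is the sum of the covariances of the terms. Rao proved that $\E\|S\|\le C(L/\sqrt\delta+k/\delta)$. We show that $\E\|S\|$ equals the expected norm of the Gaussian vector with the covariance of $S$, up to an error $C(kL^2/\delta^2)^{1/3}$. This gives Rao's bound with the best possible leading constant and a smaller dimensional term, and we prove a corresponding tail bound. The chain may be non-reversible and its state space is arbitrary. We also determine the largest possible value of $\E\|S\|$, up to universal constants, for all $k$, $L$ and $\delta\le1/2$.
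\end{abstract}

\section{Introduction}

The Chernoff bound gives Gaussian tails for a sum of independent bounded scalars. It has been extended to random matrices~\cite{AW02,Tro12} and to random vectors in uniformly smooth Banach spaces~\cite{Nao12}. In another direction, Gillman~\cite{Gil98} showed that the samples may come from a Markov chain with a spectral gap. See~\cite{LP04,Pau15} for sharper scalar bounds of this kind.

The two extensions have been combined for particular norms, including the operator norm~\cite{GLSS18,NSW24} and $\ell_p$ norms~\cite{NRR20}. For an arbitrary norm, a bound that does not depend on the size of the state space was given by Rao~\cite{Rao25}. To state it, we fix the setting of this paper.

\paragraph{Setting.} The chain $\{Y_i\}_{i\ge1}$ is stationary, on any measurable state space, with transition operator $A$ and stationary measure $\mu$. Writing $E_\mu h=\int h\,d\mu$, we assume that
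\[
\|A-E_\mu\|_{L_2(\mu)\to L_2(\mu)}\le\lambda<1,\qquad\text{and put}\qquad \delta=1-\lambda .
\]
The measurable functions $f_1,\dots,f_n$ take values in a $k$-dimensional real Banach space $(X,\|\cdot\|)$, and satisfy $E_\mu f_i=0$ and $\|f_i(y)\|\le1$ for all $y$. Let $S=\sum_{i=1}^n f_i(Y_i)$. We use two centered Gaussian vectors in $X$, independent of each other and of the chain:
\[
Z\text{ has covariance }\operatorname{Cov}(S),\qquad G\text{ has covariance }\sum_{i=1}^n\operatorname{Cov}(f_i(Y_i)).
\]
With $B^*$ the unit ball of the dual space $X^*$, let
\[
L=\E\|G\|,\qquad \sigma^2=\sup_{t\in B^*}\E\, t(G)^2\le\frac\pi2L^2 .
\]
On a finite state space, $G$ is the vector $\sum_{i,v}g_v^{(i)}f_i(v)$ of~\cite{Rao25}. The letters $C,c$ denote positive universal constants that may change from line to line.

\begin{theorem}[Theorems 1.3 and 1.4 in \cite{Rao25}]\label{thm:rao}
If the chain is finite and reversible, then for $u\ge1$,
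\[
\E\|S\|\le \frac{CL}{\sqrt\delta}+\frac{Ck}{\delta}
\qquad\text{and}\qquad
\Pr\left[\|S\|>C\left(L\sqrt{\frac u\delta}+\frac{ku}{\delta}\right)\right]\le Ce^{-u}.
\]
\end{theorem}

Rao asked whether the terms containing $k$ can be removed, whether general state spaces can be treated, and whether a bound on the second eigenvalue is enough. Our main result replaces the first inequality by a two-sided estimate.

\begin{theorem}\label{thm:main}
In the setting above,
\[
\Big|\,\E\|S\|-\E\|Z\|\,\Big|\le C\left(\frac{kL^2}{\delta^2}\right)^{1/3}.
\]
In particular,
\begin{equation}\label{eq:main}
\E\|S\|\le\sqrt{\frac{1+\lambda}{1-\lambda}}\;L+C\left(\frac{kL^2}{\delta^2}\right)^{1/3}.
\end{equation}
\end{theorem}

Deviations above this level obey a Bernstein bound in which the dimension does not appear.

\begin{theorem}\label{thm:tail}
In the setting above, for every $u>0$,
\[
\Pr\left[\|S\|>\sqrt{\frac{1+\lambda}{1-\lambda}}\;L+C\left(\frac{kL^2}{\delta^2}\right)^{1/3}+C\sigma\sqrt{\frac u\delta}+\frac{Cu}{\delta}\right]\le3e^{-u}.
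\]
\end{theorem}

The error term equals $(k/\delta)^{1/3}(L/\sqrt\delta)^{2/3}$, a weighted geometric mean of the two terms in Rao's bound, so these results imply Theorem~\ref{thm:rao}. They improve on it whichever term dominates. If $L\gg k/\sqrt\delta$, the unspecified constant in front of $L$ is replaced by the optimal one, and $\E\|S\|$ is determined up to $o(L/\sqrt\delta)$. If $L\ll k/\sqrt\delta$, the bound has smaller order. For example, with a constant gap, the bound $O(k)$ becomes $O(k^{1/3})$ when $L=1$ and $O(k^{2/3})$ when $L=\sqrt k$. In the tail bound, $ku$ is replaced by $u$ and $L\sqrt u$ by $\sigma\sqrt u$.

The closest two-sided results we know concern random matrices. Brailovskaya and van Handel~\cite{BvH22} compare the spectrum of an independent sum with that of its Gaussian model. Van Werde and Sanders~\cite{VS23} compare tracial moments for Markov chains under $\psi$-mixing, which is stronger than a spectral gap. Their errors also have a cube-root form. For matrices, these papers and~\cite{GLSS18,NSW24} have a much better dependence on the dimension than is possible for a general norm, and we do not supersede them. Recent multivariate central limit theorems for Markov chains~\cite{WLKR26,ZX26} measure the error in Wasserstein or Kolmogorov distance on $\R^k$, rather than in terms of a given norm and its Gaussian mean.

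Rao's proof uses generic chaining. Ours applies Lindeberg's replacement method to a soft maximum over $B^*$. Soft maxima are used for Gaussian comparison in~\cite{Cha05,CCK14}, and the telescoping form of Lindeberg's method for dependent sequences appears in~\cite{Rio95}. The main new step is an $L_2$ estimate showing that the weights in the Hessian of the soft maximum are nearly independent of the current state. This is what allows a spectral gap to replace a mixing assumption. We also use an observation of Kalai and Vempala~\cite{KV06} on Gibbs measures of convex bodies and, for the tail, the Gaussian perturbation method of Catoni and Giulini~\cite{CG17}.

\subsection{Optimality}

The coefficient of $L$ in~\eqref{eq:main} cannot be lowered. Take the symmetric chain on $\{-1,1\}$ with second eigenvalue $\lambda$, and $f_i(y)=y$. Then $L=\sqrt{2n/\pi}$, and the central limit theorem gives $\E|S|/L\to\sqrt{(1+\lambda)/(1-\lambda)}$.

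The dimensional term is optimal as well, except for very small $L$, where an elementary bound takes over. Let $\mathcal W(k,\delta,L)$ be the supremum of $\E\|S\|$ over all instances of the setting with dimension $k$, with $\lambda=1-\delta$, and with $\E\|G\|\le L$.

\begin{theorem}\label{thm:opt}
For all $k\ge1$, $0<\delta\le1/2$ and $L>0$, up to universal constant factors,
\[
\mathcal W(k,\delta,L)\asymp
\begin{cases}
L\sqrt{k/(\delta\log(2k))} & \text{if } L\sqrt\delta\le \log^{3/2}(2k)/\sqrt k,\\
(kL^2/\delta^2)^{1/3} & \text{if } \log^{3/2}(2k)/\sqrt k\le L\sqrt\delta\le k,\\
L/\sqrt\delta & \text{if } k\le L\sqrt\delta .
\end{cases}
\]
The lower bounds are attained by finite reversible chains.
\end{theorem}

Since $\E\|Z\|\le L\sqrt{2/\delta}$, the two-sided error in Theorem~\ref{thm:main} is attained in the middle range whenever $L\sqrt\delta\le ck$. Theorem~\ref{thm:opt} also measures exactly how far the dimension-free bound $\E\|S\|\le CL/\sqrt\delta$ proposed in~\cite{Rao25} is from being true. That it fails at all reflects the classical failure of cotype $2$ in $\ell_\infty$, and can be seen with one random signed basis vector of $\ell_\infty^k$. The question about the second eigenvalue is treated in Section~\ref{sec:sharp}.

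\subsection{Future work}

When $L\gg k/\sqrt\delta$, the error in Theorem~\ref{thm:main} is of lower order than $L/\sqrt\delta$, and we do not know its optimal size. We also do not know whether the first term of the threshold in Theorem~\ref{thm:tail} can be replaced by $\E\|Z\|$.

\section{Preliminaries}

We assume $L>0$, since otherwise $S=0$ almost surely. Write $\xi_i=f_i(Y_i)$ and $S_j=\xi_1+\cdots+\xi_j$, with $S_0=0$, and set
\[
\alpha=\frac{1+\lambda}{1-\lambda}\in\left[\frac1\delta,\frac2\delta\right],\qquad
\ell=\frac L{\sqrt\delta},\qquad K=\frac k\delta,\qquad M=K^{1/3}\ell^{2/3}=\left(\frac{kL^2}{\delta^2}\right)^{1/3}.
\]
For scalar functions on the state space, $\|\cdot\|_p$ is the norm of $L_p(\mu)$. Constants in $O(\cdot)$ are universal. For $a\in X^*$ define
\[
\sigma_i(a)=\|a\circ f_i\|_2,\qquad |a|^2=\sum_{i=1}^n\sigma_i(a)^2=\E\,a(G)^2,\qquad \Gamma_{ji}(a)=\E\, a(\xi_j)a(\xi_i).
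\]
The spectral gap gives $|\Gamma_{ji}(a)|\le\lambda^{|i-j|}\sigma_j(a)\sigma_i(a)$, and hence
\begin{equation}\label{eq:cov}
\E\,a(S)^2=\E\,a(Z)^2\le\alpha|a|^2 .
\end{equation}

The vectors $\xi_i$, $G$ and $Z$ lie almost surely in the annihilator of $\{a:|a|=0\}$. Passing to this subspace preserves $L$ and $\sigma$ and does not increase $k$. So in proving upper bounds we may assume that $|\cdot|$ is a Euclidean norm on $X^*$. We denote its dual norm on $X$ by $|\cdot|$ too. Then $G$ is a standard Gaussian vector, $\|x\|\le\sigma|x|$, and
\begin{equation}\label{eq:euclid}
\sum_{i=1}^n\E|\xi_i|^2=k,\qquad \E|S|^2\le2K,\qquad L\le\sigma\sqrt k .
\end{equation}

\subsection{Gaussian vectors}

We use the following standard facts (see~\cite{LT91,Pis89}). Increasing the covariance of a centered Gaussian vector increases the mean of every convex function of it. Thus $\E\|Z\|\le\sqrt\alpha L$ by~\eqref{eq:cov}. Gaussian concentration gives
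\begin{equation}\label{eq:conc}
\E e^{s\|G\|}\le e^{sL+s^2\sigma^2/2}\qquad(s\ge0).
\end{equation}

We regard a covariance $\Sigma$ as a quadratic form on $X^*$, and write $N(\Sigma)$ for a centered Gaussian vector with this covariance. Symmetric bilinear forms on $X$ are paired with quadratic forms $Q$ on $X^*$ by extending $\langle a\otimes a,Q\rangle=Q(a)$ linearly. Suppose $\Sigma$ and $\Sigma+Q$ are positive semidefinite, and $h$ is smooth with derivatives of at most exponential growth. The Gaussian interpolation formula states that
\begin{equation}\label{eq:interp}
\frac{d}{d\tau}\E h\big(x+N(\Sigma+\tau Q)\big)=\frac12\E\big\langle\nabla^2h\big(x+N(\Sigma+\tau Q)\big),Q\big\rangle\qquad(0<\tau<1).
\end{equation}

\begin{lemma}\label{lem:net}
For every $\eps>0$, there is an $\eps$-net $T\subseteq B^*$ of $B^*$ in the norm $|\cdot|$ with
\[
\log|T|\le C\min\left\{L^2/\eps^2,\ \sqrt k\,L/\eps\right\}.
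\]
For any such net,
\begin{equation}\label{eq:net}
\E\|S\|\le\E\max_{t\in T}t(S)+\eps\sqrt{2K}.
\end{equation}
\end{lemma}
\begin{proof}
Take a maximal $\eps$-separated set. The first bound on its size is Sudakov's inequality. For the second, let $B_2$ be the Euclidean unit ball of $X^*$. Urysohn's inequality states that $(\vol D/\vol B_2)^{1/k}\le\E\sup_{t\in D}t(G)/\E|G|$ for every convex body $D$. The body $D=B^*+(\eps/2)B_2$ contains $|T|$ disjoint open balls of radius $\eps/2$. Hence $|T|\le(1+2L/(\eps\E|G|))^k$, and $\E|G|\ge c\sqrt k$. Finally, \eqref{eq:net} follows from $\|S\|\le\max_{t\in T}t(S)+\eps|S|$ and~\eqref{eq:euclid}.
\end{proof}

\section{Proof of Theorems~\ref{thm:main} and~\ref{thm:tail}}

For a Borel probability measure $\pi$ on $B^*$ and $\theta>0$, define the soft maximum
\[
F_\theta(x)=\frac1\theta\log\int e^{\theta t(x)}\,d\pi(t).
\]
It is $1$-Lipschitz for $\|\cdot\|$, and $F_\theta(x)\le\|x\|$. If $\pi$ is uniform on a finite set $T$, then
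\begin{equation}\label{eq:softmax}
F_\theta(x)\le\max_{t\in T}t(x)\le F_\theta(x)+\frac{\log|T|}\theta .
\end{equation}
Both theorems rest on the following dimension-free comparison. It says that adding a small multiple of $G$ pays for the whole error in exchanging $S$ and $Z$.

\begin{proposition}\label{prop:key}
There are universal constants $C_0\ge1$ and $0<c_0\le1/C_0$ with the following property. Let $0<\theta\le c_0\delta$ and $\gamma^2=C_0\theta/\delta^2$. For any $\pi$, let $\Psi=F_\theta$, or let $\Psi=e^{sF_\theta}/s$ with $0<s\le\theta$. Then
\[
\E\Psi(S)\le\E\Psi(Z+\gamma G)\qquad\text{and}\qquad\E\Psi(Z)\le\E\Psi(S+\gamma G).
\]
\end{proposition}

\begin{proof}
Write $F=F_\theta$, and put $s=0$ in the case $\Psi=F$. Until the last paragraph we assume only that $\gamma^2\le1/\delta$ and $\theta\le c_1\delta$, where $c_1$ is a sufficiently small universal constant. Let $\kappa=1-\delta/2$.

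\medskip\noindent\emph{Step 1: the Hessian.}
Let $p_t(x)=e^{\theta t(x)-\theta F(x)}$, a probability density with respect to $\pi$. Let $\bar t=\nabla F(x)\in B^*$ be the mean of $t$ under this density, and let $\Var(y)$ be the variance of $t(y)$. Then
\[
\nabla^2\Psi(x)[y,y]=e^{sF(x)}\big(\theta\Var(y)+s\,\bar t(y)^2\big).
\]
Choose $\beta\in[0,1]$ with $2\beta^2/(1+\beta^2)=s/\theta$. For $\omega=(t,t')\in B^*\times B^*$ put
\[
a_\omega=\frac{1+\beta}2\,t-\frac{1-\beta}2\,t'\in B^*,\qquad
w_\omega(x)=\frac{2\theta}{1+\beta^2}\,e^{sF(x)}p_t(x)p_{t'}(x).
\]
We write $d\omega$ for $d\pi(t)\,d\pi(t')$ and usually omit the index $\omega$. Under the density $p_tp_{t'}$, the variable $a(y)$ has mean $\beta\bar t(y)$ and variance $\frac{1+\beta^2}{2}\Var(y)$. By polarization,
\begin{equation}\label{eq:hess}
\nabla^2\Psi(x)[y,z]=\int w(x)\,a(y)a(z)\,d\omega .
\end{equation}
The gradient $\nabla\log w=\theta(t+t'-2\bar t)+s\bar t$ has dual norm at most $2\theta+(2\theta-s)\le4\theta$. Hence
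\begin{equation}\label{eq:lip}
w(x+y)\le e^{4\theta\|y\|}w(x).
\end{equation}
The same formula gives $\int(\nabla w[y])^2/w\,d\omega=\frac{2\theta}{1+\beta^2}e^{sF}(2\theta^2\Var(y)+s^2\bar t(y)^2)$, so
\begin{equation}\label{eq:fisher}
\int\frac{(\nabla w(x)[y])^2}{w(x)}\,d\omega\le4\theta^2\int w(x)\,a(y)^2\,d\omega .
\end{equation}
Finally, $\nabla^2w=w\,((\nabla\log w)^{\otimes2}-(2\theta-s)\nabla^2F)$ and $\nabla^2F=\theta(\int t^{\otimes 2}p_t\,d\pi-\bar t^{\,\otimes2})$. Thus every quadratic form $Q$ on $X^*$ satisfies
\begin{equation}\label{eq:second}
|\langle\nabla^2w,Q\rangle|\le20\,\theta^2\,w\,\sup_{B^*}|Q| .
\end{equation}

\medskip\noindent\emph{Step 2: the Gaussian increments.}
We treat the two inequalities together, as the cases $+$ and $-$. For $0\le j\le n$ define the covariance
\[
\Sigma_j(a)=\E\,a(S-S_j)^2+\gamma^2\begin{cases}\sum_{i>j}\sigma_i(a)^2&\text{in case }+,\\ \sum_{i\le j}\sigma_i(a)^2&\text{in case }-.\end{cases}
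\]
Let $\Psi_j(x)=\E\Psi(x+N(\Sigma_j))$ and $w^j(x)=\E w(x+N(\Sigma_j))$. Then \eqref{eq:hess}, \eqref{eq:lip} and \eqref{eq:fisher} hold for $\Psi_j$ and $w^j$, the last by the Cauchy--Schwarz inequality. The form
\[
Q_j=\Sigma_{j-1}-\Sigma_j=\Gamma_{jj}+2\sum_{i>j}\Gamma_{ji}\pm\gamma^2\sigma_j^2
\]
satisfies $|Q_j|\le\alpha+\gamma^2\le3/\delta$ on $B^*$. By \eqref{eq:interp} and \eqref{eq:second},
\begin{equation}\label{eq:drift}
\left|\frac d{d\tau}\log\E w\big(x+N(\Sigma_j+\tau Q_j)\big)\right|\le\frac{30\theta^2}\delta\le\theta,
\qquad\text{and so}\qquad w^i\le e^{\theta|i-j|}w^j\quad\text{for all }i,j.
\end{equation}
From now on $\sigma_j$, $\Gamma_{ji}$ and $Q_j$ are evaluated at $a_\omega$. Define
\[
m_j=\E w^j(S_{j-1}),\qquad v_j^2=\int m_j\sigma_j^2\,d\omega,\qquad V=\sum_{j=1}^nv_j^2,\qquad
P=\sum_{j=1}^n\int m_j\Big(\frac12\Gamma_{jj}+\sum_{i>j}\Gamma_{ji}\Big)d\omega .
\]
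By \eqref{eq:interp}, \eqref{eq:hess} and \eqref{eq:drift}, the difference $\E\Psi_{j-1}(S_{j-1})-\E\Psi_j(S_{j-1})$ equals $\frac12\int m_jQ_j\,d\omega$ up to an error of at most
\[
\theta\int m_j|Q_j|\,d\omega\le\theta\Big((1+\gamma^2)v_j^2+2\sum_{i>j}\kappa^{i-j}v_jv_i\Big).
\]
Here we used Cauchy--Schwarz, the bound $m_j\le e^{5\theta(i-j)}m_i$ from \eqref{eq:lip} and \eqref{eq:drift}, and $\lambda e^{5\theta/2}\le\kappa$. Summing over $j$ gives
\begin{equation}\label{eq:gstep}
\sum_{j=1}^n\big(\E\Psi_{j-1}(S_{j-1})-\E\Psi_j(S_{j-1})\big)=P\pm\frac{\gamma^2}2V+O\Big(\frac{\theta V}\delta\Big).
\end{equation}

\medskip\noindent\emph{Step 3: the weights are nearly independent of the current state.}
Fix $i$. For $1\le j\le i$ and each $\omega$, regard $\rho_j=\E[w^i(S_{j-1})\mid Y_j]$ as a function on the state space, and put
\[
\bar\rho_j=E_\mu\rho_j,\qquad d_j=\|\rho_j-\bar\rho_j\|_2,\qquad
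R_j^2=\int\frac{d_j^2}{\bar\rho_j}\,d\omega,\qquad U_j^2=\int\bar\rho_j\sigma_j^2\,d\omega .
\]
These are finite, since on bounded subsets of $X$ the weights $w^i$ are bounded above and away from zero, uniformly in $\omega$. We have $R_1=0$, and $U_j\le e^{\theta(i-j)}v_j$ by \eqref{eq:drift}. For $h\in L_2(\mu)$,
\begin{equation}\label{eq:decor}
\big|\E[w^i(S_{j-1})h(Y_j)]-\bar\rho_jE_\mu h\big|\le d_j\|h\|_2 .
\end{equation}

We derive a recursion for $R_j$. For $j<i$, let
\[
\Delta=w^i(S_j)-w^i(S_{j-1}),\qquad e_j=\E[\Delta\mid Y_j],\qquad q_j=\E\big[\Delta^2/w^i(S_{j-1})\mid Y_j\big].
\]
The Markov property gives $\rho_{j+1}=A^*(\rho_j+e_j)$, where $A^*$ is the adjoint of $A$ on $L_2(\mu)$. Hence $d_{j+1}\le\lambda(d_j+\|e_j\|_2)$.

Conditional Cauchy--Schwarz gives $e_j^2\le\rho_jq_j$, and \eqref{eq:lip} gives $|e_j|\le5\theta\rho_j$. Use the first bound where $\rho_j\le2\bar\rho_j$. Elsewhere use the second, together with $\rho_j\le2(\rho_j-\bar\rho_j)$. This yields $\|e_j\|_2\le(2\bar\rho_jE_\mu q_j)^{1/2}+10\theta d_j$. Since $\bar\rho_{j+1}\ge e^{-4\theta}\bar\rho_j$, Minkowski's inequality in $L_2(d\omega)$ gives
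\begin{equation}\label{eq:rec}
R_{j+1}\le\lambda e^{2\theta}\left((1+10\theta)R_j+\Big(2\int E_\mu q_j\,d\omega\Big)^{1/2}\right).
\end{equation}

Next, $\Delta^2\le\int_0^1(\nabla w^i(S_{j-1}+\tau\xi_j)[\xi_j])^2d\tau$. Applying \eqref{eq:fisher} at $S_{j-1}+\tau\xi_j$, and \eqref{eq:lip} twice, we get
\[
\int E_\mu q_j\,d\omega\le4\theta^2e^{8\theta}\int\E\big[w^i(S_{j-1})a(\xi_j)^2\big]d\omega\le5\theta^2(U_j^2+R_jU_j).
\]
The last inequality uses \eqref{eq:decor} with $h=(a\circ f_j)^2$, for which $\|h\|_2\le\sigma_j$ because $|a\circ f_j|\le1$. Thus \eqref{eq:rec} becomes $R_{j+1}\le\lambda_1R_j+C\theta U_j$, where $\lambda_1=\lambda+C\theta$. We take $c_1$ small enough that $\lambda_1e^{4\theta}\le\kappa$. Iterating,
\begin{equation}\label{eq:R}
R_j\le C\theta\sum_{l<j}\lambda_1^{\,j-1-l}e^{\theta(i-l)}v_l .
\end{equation}

\medskip\noindent\emph{Step 4: the Markov increments.}
Keep $i$ fixed. Apply Taylor's formula at $S_{i-1}$, and telescope the gradient along $S_0,\dots,S_{i-1}$:
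\begin{align*}
\Psi_i(S_i)-\Psi_i(S_{i-1})=\nabla\Psi_i(0)[\xi_i]&+\sum_{j<i}\int_0^1\nabla^2\Psi_i(S_{j-1}+\tau\xi_j)[\xi_j,\xi_i]\,d\tau\\
&+\int_0^1(1-\tau)\nabla^2\Psi_i(S_{i-1}+\tau\xi_i)[\xi_i,\xi_i]\,d\tau .
\end{align*}
The first term has mean zero. For $j\le i$, put $r=i-j$ and $h=(a\circ f_j)\cdot A^r(a\circ f_i)$. Then
\[
E_\mu h=\Gamma_{ji},\qquad\|h\|_1\le\lambda^r\sigma_j\sigma_i,\qquad\|h\|_2\le\lambda^r\sigma_i .
\]
By \eqref{eq:hess} and the Markov property,
\[
\E\,\nabla^2\Psi_i(S_{j-1}+\tau\xi_j)[\xi_j,\xi_i]=\int\E\big[w^i(S_{j-1}+\tau\xi_j)h(Y_j)\big]d\omega .
\]
Replace the weight on the right first by $w^i(S_{j-1})$, then by $\bar\rho_j$, and then by $m_j$. By \eqref{eq:lip}, \eqref{eq:decor} and \eqref{eq:drift}, the integrand differs from $m_j\Gamma_{ji}$ by at most
\[
5\theta\big(\bar\rho_j\|h\|_1+d_j\|h\|_2\big)+d_j\|h\|_2+(e^{\theta r}-1)\bar\rho_j\|h\|_1
\le\lambda^r\sigma_i\big(5\theta(1+r)e^{\theta r}\bar\rho_j\sigma_j+2d_j\big).
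\]
We have $\bar\rho_j\le e^{4\theta r}m_i$. By Cauchy--Schwarz, \eqref{eq:R} and $\kappa\ge1/2$, the integral of this error over $\omega$ is at most
\[
(\lambda e^{2\theta})^rv_i\big(5\theta(1+r)e^{\theta r}U_j+2R_j\big)
\le C\theta v_i\Big((1+r)\kappa^rv_j+\sum_{l<j}\kappa^{i-l}v_l\Big).
\]
Its sum over $j\le i$ is at most $C\theta\sum_{l\le i}(1+i-l)\kappa^{i-l}v_lv_i$. Now sum over $i$, using $2v_lv_i\le v_l^2+v_i^2$ and $\sum_{r\ge0}(1+r)\kappa^r=4/\delta^2$. The main terms add up to $P$, so
\begin{equation}\label{eq:mstep}
\sum_{i=1}^n\big(\E\Psi_i(S_i)-\E\Psi_i(S_{i-1})\big)=P+O\Big(\frac{\theta V}{\delta^2}\Big).
\end{equation}

Subtracting \eqref{eq:gstep} from \eqref{eq:mstep}, we find a universal $C_1\ge1$ such that
\[
\Big|\E\Psi_n(S)-\Psi_0(0)\pm\frac{\gamma^2}2V\Big|\le\frac{C_1\theta}{\delta^2}V .
\]
Take $C_0=2C_1$ and $c_0=\min\{c_1,1/C_0\}$, so that $\gamma^2=C_0\theta/\delta^2\le1/\delta$ as we assumed. In case $+$ we obtain $\E\Psi(S)=\E\Psi_n(S)\le\Psi_0(0)=\E\Psi(Z+\gamma G)$. In case $-$ we obtain $\E\Psi(S+\gamma G)=\E\Psi_n(S)\ge\Psi_0(0)=\E\Psi(Z)$.
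\end{proof}

As $F_\theta$ is $1$-Lipschitz, the proposition gives, for every $\pi$,
\begin{equation}\label{eq:two}
|\E F_\theta(S)-\E F_\theta(Z)|\le\gamma L\le C\ell\sqrt{\theta/\delta}\qquad(0<\theta\le c_0\delta).
\end{equation}
Approximating the norm by one soft maximum would cost a logarithmic factor. We avoid this by using a difference of two. The next lemma is an integrated form of the observation of Kalai and Vempala~\cite{KV06}.

\begin{lemma}\label{lem:kv}
If $\pi$ is the normalized Lebesgue measure on $B^*$, then for all $x\in X$ and $\theta>0$,
\[
\|x\|-k/\theta\le2F_{2\theta}(x)-F_\theta(x)\le\|x\| .
\]
\end{lemma}
\begin{proof}
The upper bound follows from $e^{2\theta t(x)}\le e^{\theta\|x\|}e^{\theta t(x)}$. For the lower bound, choose $t_0\in B^*$ with $t_0(x)=\|x\|$. A change of variables gives
\[
\theta^ke^{\theta F_\theta(x)-\theta\|x\|}=\frac1{\vol B^*}\int_{\theta(B^*-t_0)}e^{t(x)}\,dt .
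\]
The right side is nondecreasing in $\theta$, because $B^*-t_0$ is convex and contains $0$. Compare its values at $\theta$ and $2\theta$.
\end{proof}

In both of the proofs below, $T$ is the net from Lemma~\ref{lem:net} with $\eps=M/\sqrt K$. Since $M^3=K\ell^2$, it satisfies
\begin{equation}\label{eq:size}
\log|T|\le C\delta\min\{M,\ M^2/\ell\}.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\ell\ge K$. Let $\pi$ be as in Lemma~\ref{lem:kv}, and let $\theta=\frac12c_0\delta(K/\ell)^{2/3}$. The lemma and \eqref{eq:two}, applied at $\theta$ and $2\theta$, give
\[
\big|\E\|S\|-\E\|Z\|\big|\le C\ell\sqrt{\theta/\delta}+k/\theta\le CM .
\]

Suppose now that $\ell\le K$, so that $\ell\le M$. Then $\E\|Z\|\le\sqrt2\,\ell\le\sqrt2M$, and it suffices to show $\E\|S\|\le CM$. Let $\pi$ be uniform on $T$ and let $\theta=c_0\delta$. By \eqref{eq:net}, \eqref{eq:softmax}, \eqref{eq:two} and \eqref{eq:size},
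\[
\E\|S\|\le\E F_\theta(S)+\frac{\log|T|}\theta+\sqrt2M\le\E\|Z\|+C\ell+CM\le CM .
\]
In both cases, \eqref{eq:main} follows from $\E\|Z\|\le\sqrt\alpha L$.
\end{proof}

For the tail bound, the error of the net has to be controlled with high probability. We do this by perturbing each functional with Gaussian noise and truncating, following the method of~\cite{CG17}.

\begin{lemma}\label{lem:local}
For all $\eta,u>0$, with probability at least $1-2e^{-u}$,
\[
\sup\{t(S):t\in B^*,\ |t|\le\eta\}\le C\big(\eta\sqrt K+\eta\sqrt{u/\delta}+u/\delta\big).
\]
\end{lemma}
\begin{proof}
Let $\theta_0=c_0\delta/4$. Suppose that $h_1,\dots,h_n$ are centered scalar functions with $|h_i|\le4$ and $\sum_i\|h_i\|_2^2\le v$. Apply Proposition~\ref{prop:key} to the functions $h_i/4$, with $X=\R$, with $\pi$ the point mass at $1$, and with $s=\theta=4\theta_0$. Together with \eqref{eq:cov}, it gives
\begin{equation}\label{eq:scalar}
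\E\exp\Big(\theta_0\sum_ih_i(Y_i)\Big)\le\exp\Big(\frac{3\theta_0^2v}{2\delta}\Big)\le e^{\theta_0v}.
\end{equation}

Let $\psi(x)=\max\{-2,\min\{x,2\}\}$. For $z\in X^*$, put $H_z=\sum_i\big(\psi(z(\xi_i))-\E\psi(z(\xi_i))\big)$. By \eqref{eq:scalar}, $\E e^{\theta_0(H_z-|z|^2)}\le1$. Fix $b>0$, and let $\nu_t$ be the Gaussian measure on $(X^*,|\cdot|)$ with mean $t$ and covariance $b^2I$. By Fubini's theorem and Markov's inequality, with probability at least $1-e^{-u}$ we have $\int e^{\theta_0(H_z-|z|^2)}d\nu_0(z)\le e^u$. The relative entropy of $\nu_t$ with respect to $\nu_0$ is $|t|^2/(2b^2)$. So on this event, Jensen's inequality gives, for all $t$ at once,
\begin{equation}\label{eq:pac}
\int H_z\,d\nu_t(z)\le|t|^2+b^2k+\frac1{\theta_0}\Big(\frac{|t|^2}{2b^2}+u\Big).
\end{equation}

We next remove the truncation. If $|x|\le1$ and $\zeta$ is a centered real random variable, then $|\psi(x+\zeta)-(x+\zeta)|\le(|\zeta|-1)_+\le\zeta^2$. Hence $|\E\psi(x+\zeta)-x|\le\min\{3,\E\zeta^2\}$. Put $\chi_i=\min\{3,b^2|f_i|^2\}$. For every $t\in B^*$ we obtain
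\[
t(S)\le\int H_z\,d\nu_t(z)+\sum_i\chi_i(Y_i)+\sum_iE_\mu\chi_i .
\]
By \eqref{eq:euclid}, $\sum_iE_\mu\chi_i\le b^2k$ and $\sum_i\|\chi_i\|_2^2\le3b^2k$. So \eqref{eq:scalar} shows that $\sum_i\chi_i(Y_i)\le4b^2k+u/\theta_0$ with probability at least $1-e^{-u}$. Combine this with \eqref{eq:pac} and choose $b^2=\eta/\sqrt{k\delta}$. With probability at least $1-2e^{-u}$, the supremum in the lemma is at most
\[
\eta^2+6b^2k+\frac1{\theta_0}\Big(\frac{\eta^2}{2b^2}+2u\Big)\le C\big(\eta\sqrt K+\eta^2+u/\delta\big).
\]

Finally, for $r\ge1$, apply this conclusion with $\eta/r$ in place of $\eta$ to the functionals $t/r$. It bounds the original supremum by $C(\eta\sqrt K+\eta^2/r+ru/\delta)$. Take $r=\max\{1,\eta\sqrt{\delta/u}\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
For $t\in B^*$ and a nearest point $t'\in T$, the functional $(t-t')/2$ lies in $B^*$ and has Euclidean norm at most $\min\{\eps,\sigma\}$. By Lemma~\ref{lem:local}, with probability at least $1-2e^{-u}$,
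\begin{equation}\label{eq:rem}
\|S\|\le\max_{t\in T}t(S)+C\big(M+\sigma\sqrt{u/\delta}+u/\delta\big).
\end{equation}

Let $\pi$ be uniform on $T$, and put $J=(\log|T|+u)/\delta$ and $\theta=c_0\delta\min\{1,\sqrt{J/\ell}\}$. By \eqref{eq:cov}, the covariance of $Z+\gamma G$ is at most that of $bG$, where $b^2=\alpha+\gamma^2\le3/\delta$. For $0<s\le\theta$, Proposition~\ref{prop:key} and \eqref{eq:conc} give
\[
\E e^{sF_\theta(S)}\le\E e^{s\|Z+\gamma G\|}\le\E e^{sb\|G\|}\le e^{sbL+s^2b^2\sigma^2/2}.
\]
Since $\alpha\ge1/\delta$, we have $bL\le\sqrt\alpha L+\gamma^2\sqrt\delta L=\sqrt\alpha L+C_0\theta\ell/\delta$. Take $s=\min\{\theta,\sqrt u/(b\sigma)\}$. By Markov's inequality and \eqref{eq:softmax}, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:max}
\max_{t\in T}t(S)\le bL+2b\sigma\sqrt u+\frac{\log|T|+u}\theta\le\sqrt\alpha L+C\big(\sigma\sqrt{u/\delta}+J+\sqrt{J\ell}\big).
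\end{equation}

By \eqref{eq:size}, $J+\sqrt{J\ell}\le CM+u/\delta+\sqrt{\ell u/\delta}$. If $\ell\le K$, then $\ell\le M$, and the last term is at most $M+u/\delta$. If $\ell\ge K$, then \eqref{eq:euclid} gives $\sigma^2\ge\ell^2/K\ge\ell$, and the last term is at most $\sigma\sqrt{u/\delta}$. The theorem now follows from \eqref{eq:rem} and \eqref{eq:max}.
\end{proof}

\subsection{Sharper versions of Theorem~\ref{thm:main}}\label{sec:sharp}

Rao showed that $k$ can be lowered in Theorem~\ref{thm:rao} for the $\ell_\infty$ norm and for the operator norm. There is a two-sided version of this for every norm that is approximated by few functionals.

\begin{theorem}\label{thm:few}
Let $T\subseteq B^*$ be finite and $0\le\eta\le1$. If $\|x\|\le(1+\eta)\max_{t\in T}t(x)$ for all $x\in X$, then
\[
\big|\E\|S\|-\E\|Z\|\big|\le\eta\,\E\|Z\|+C\left(\frac{L^2\log|T|}{\delta^2}\right)^{1/3}+\frac{C\log|T|}\delta .
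\]
\end{theorem}
\begin{proof}
By \eqref{eq:softmax} and \eqref{eq:two}, the means of $\max_{t\in T}t(S)$ and $\max_{t\in T}t(Z)$ differ by at most $C\ell\sqrt{\theta/\delta}+\log|T|/\theta$. Take $\theta=c_0\delta\min\{1,(\log|T|/(\delta\ell))^{2/3}\}$ and use the hypothesis on $T$.
\end{proof}

For $\ell_\infty^k$ one can take $\eta=0$ and $|T|=2k$. For $d\times d$ matrices with the operator norm and $\eta>0$, take the functionals $x\mapsto\langle y,xz\rangle$ with $y,z$ in an $(\eta/4)$-net of the unit sphere. This gives $\log|T|\le2d\log(12/\eta)$.

We turn to bounds that use only the second eigenvalue. These are impossible for time-dependent functions. Indeed, the chain that alternates between $1$ and $-1$, with $f_i(y)=(-1)^iy$, has $|S|=n$ and $L\le\sqrt n$. For a single function, the expectation bound survives up to a constant.

\begin{theorem}\label{thm:right}
Suppose that the chain is reversible and $f_1=\cdots=f_n=f$. In place of the absolute spectral gap, assume that $\langle h,Ah\rangle_{L_2(\mu)}\le(1-\delta)\|h\|_2^2$ for all centered $h$, where $0<\delta\le1$. Then
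\[
\E\|S\|\le \frac{CL}{\sqrt\delta}+C\left(\frac{kL^2}{\delta^2}\right)^{1/3}.
\]
\end{theorem}
\begin{proof}
Define $S_j=\sum_{i\le j}f(Y_i)$ and $x_j=\E\|S_j\|$ for all $j\ge0$. Let $\phi(j)=(j/n)^{1/2}\ell+(j/n)^{1/3}M$, which is increasing and concave on $[0,\infty)$. Let $b_1,b_2,\dots$ be independent fair bits, independent of the chain $Y$, and put $N_i=b_1+\cdots+b_i$. Then $Y_i'=Y_{1+N_{i-1}}$ is a stationary chain with transition operator $(I+A)/2$, whose absolute gap is at least $\delta/2$. By Theorem~\ref{thm:main}, $\E\|\sum_{i\le2j}f(Y'_i)\|\le C\phi(j)$.

We have $S_{N_{2j}}=\sum_{i\le2j}b_if(Y_i')$, and $b_i$ is independent of $(Y,Y_i')$. Hence $\E[S_{N_{2j}}\mid Y]=\frac12\E[\sum_{i\le2j}f(Y_i')\mid Y]$. By Jensen's inequality and stationarity,
\[
x_j\le C\phi(j)+\E\|S_j-S_{N_{2j}}\|=C\phi(j)+\E\,x_{|N_{2j}-j|}.
\]
Let $R=\max_{1\le j\le n}x_j/\phi(j)$. We have $|N_{2j}-j|\le j$ and $\E|N_{2j}-j|\le\sqrt{j/2}\le j/\sqrt2$. So for $1\le j\le n$, the last term is at most $R\phi(j/\sqrt2)\le2^{-1/6}R\phi(j)$. Thus $R\le C+2^{-1/6}R$, which bounds $R$ by a universal constant.
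\end{proof}

\section{Proof of Theorem~\ref{thm:opt}}

The lower bound uses a norm built from the paths of an expander. The chain follows one of these paths, which makes $\|S\|$ large. There are few such paths, which keeps $\E\|G\|$ small.

\begin{lemma}\label{lem:example}
Let $0<\delta\le1/2$, and let $m$ be an integer with $\log(2k)\le m\le k$. There is an instance of the setting with dimension $k$, with $\lambda=1-\delta$, and with a finite reversible chain, such that
\[
\E\|S\|\ge\frac{cm}\delta\qquad\text{and}\qquad\E\|G\|\le\frac{Cm^{3/2}}{\sqrt{k\delta}} .
\]
\end{lemma}
\begin{proof}
Let $N$ be the largest perfect square that is at most $k/m$, so $N\ge k/(4m)$. For a universal $D$, there is a $D$-regular undirected multigraph on $[N]$ whose random walk operator has norm at most $1/2$ on centered functions. One can add loops to the Margulis--Gabber--Galil graph and take a fixed power~\cite[Section 8]{HLW06}.

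The state space is $[N]\times\{-1,1\}$ with the uniform measure. At each step, the chain stays in place with probability $1-2\delta$. Otherwise it makes a \emph{move}: it follows a random edge and resamples the sign. This chain is reversible, and $\|A-E_\mu\|\le1-2\delta+\delta=1-\delta$.

Let $\mathcal P$ be the set of $p\in[N]^m$ with $\sum_{b<m}\operatorname{dist}(p_b,p_{b+1})\le4m$, in the graph distance. Such a sequence is determined by $p_1$ and a word of length $5m$, whose letters are edge labels or a separator (also used for padding). So $|\mathcal P|\le N(D+1)^{5m}$. On $\R^{[m]\times[N]}$ define
\[
\|x\|=\max_{p\in\mathcal P}\sum_{b=1}^m|x(b,p_b)| .
\]
As $\mathcal P$ contains the constant sequences, this is a norm, and the basis vectors $e_{b,v}$ have norm $1$. We add $k-mN$ unused coordinates to make the dimension $k$.

Let $r=\lfloor1/(2\delta)\rfloor\ge1/(4\delta)$ and $n=rm$. Divide $[n]$ into $m$ consecutive blocks of length $r$. For $i$ in block $b$, put $f_i(v,\pm1)=\pm e_{b,v}$.

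The vector $G$ has independent coordinates of variance $r/N$. So $\|G\|$ is a maximum of at most $2^m|\mathcal P|\le e^{Cm}$ centered Gaussian variables of variance $rm/N$, where we used $\log N\le m$. Therefore $\E\|G\|\le Cm\sqrt{r/N}\le Cm^{3/2}/\sqrt{k\delta}$.

The expected number of moves is at most $2\delta n\le m$. So with probability at least $3/4$ there are at most $4m$ moves. On this event, the vertices occupied at the starts of the blocks form a sequence in $\mathcal P$. Then $\|S\|$ is at least $r$ times the number of blocks within which no move occurs. Each block has this property with probability $(1-2\delta)^{r-1}\ge(1-1/r)^{r-1}\ge1/e$. Hence $\E\|S\|\ge rm(1/e-1/4)\ge cm/\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Define $\ell$ and $M$ from the given value of $L$, and put $m_0=\delta M=(k\delta L^2)^{1/3}$. The three ranges are $m_0\le\log(2k)$, then $\log(2k)\le m_0\le k$, and then $m_0\ge k$. Note that $\ell=M\sqrt{m_0/k}$.

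In the last two ranges, the upper bounds follow from \eqref{eq:main}. For the first range, apply Lemma~\ref{lem:net} with $\eps=CL/\sqrt{\log(2k)}$, where $C$ is large enough that $|T|\le\sqrt{2k}$. By \eqref{eq:cov}, $\E\max_{t\in T}t(S)\le\sigma\sqrt{\alpha|T|}\le Ck^{1/4}\ell$. So \eqref{eq:net} gives $\E\|S\|\le C\ell\sqrt{k/\log(2k)}$.

For the lower bound in the middle range, apply Lemma~\ref{lem:example} with $m=\lceil m_0\rceil\le3m_0$. It gives $\E\|S\|\ge cM$ and $\E\|G\|\le CL$. Dividing the functions by a universal constant makes $\E\|G\|\le L$.

In the first range, take the example just constructed for $L_1=\log^{3/2}(2k)/\sqrt{k\delta}$, and multiply the functions by $L/L_1\le1$. This gives
\[
\E\|S\|\ge c\,\frac L{L_1}\cdot\frac{\log(2k)}\delta=cL\sqrt{\frac k{\delta\log(2k)}}.
\]

In the last range, use the two-state chain of Section~1.1 in a one-dimensional subspace, with $f_i(y)=yL\sqrt{\pi/(2n)}$. Then $\E\|G\|=L$, and $\E\|S\|\to\sqrt\alpha L\ge\ell$ as $n\to\infty$.
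\end{proof}

\end{document}
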